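\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\bs}{\mathbf{s}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\title{A short proof of robustness for mosaic inference on panel data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regressions on panel data usually treat clusters of units as independent. Spector, Barber and Cand\`es (2025) introduced a mosaic permutation test of this assumption. Their main theorem says that, with a quadratic statistic, the test keeps its level asymptotically even if the invariance on which it is built is false. Why should this be so? The original proof compares moments of every order. This note gives a proof that matches only means and covariances. Within a cluster, the residuals and their sign-flipped versions have the same joint covariance as independent copies of the residuals. Exchanging one for the other, a cluster at a time, shows that the randomized statistics behave like statistics computed from new datasets. The rank of the observed statistic is therefore asymptotically uniform. The argument needs only four moments in place of sub-Gaussian tails, and it gives exact asymptotic level with no condition on ties. One further paragraph removes the anticoncentration assumption.
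\end{abstract}

\section{Introduction}

\subsection{Setting}\label{sec:setting}

Standard errors for panel regressions commonly rest on independence between clusters. \citet{sbc}, henceforth SBC, proposed a way to check this assumption. They consider the model
\begin{equation}
    Y_{i,t} = X_{i,t}^\top \beta^\star + \epsilon_{i,t}, \qquad i \in [N],\ t \in [T],
\end{equation}
with fixed covariates and a known partition $C_1, \dots, C_M$ of the units. Write $\epsilon_{C_m} \in \R^{|C_m| \times T}$ for the errors of cluster $m$. The null hypothesis is
\begin{equation}
    \mathcal{H}_0 : \quad \epsilon_{C_1}, \dots, \epsilon_{C_M} \text{ are mutually independent.}
\end{equation}
The test uses a symmetric matrix $P \in \R^{T \times T}$ with $P^2 = I_T$, such as the matrix that swaps neighboring time points. It has three parts.

\begin{enumerate}
\item \emph{Residuals.} In each cluster separately, regress the outcomes by least squares on the covariate matrices and on their right multiples by $P$. Call the residuals $\hat\epsilon_{C_m}$. We will use only the fact that
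\begin{equation}\label{eq:proj}
    U_m := \hat\epsilon_{C_m} = \Pi_m(\epsilon_{C_m}),
\end{equation}
where $\Pi_m$ is a nonrandom orthogonal projection for the Frobenius inner product $\langle \cdot, \cdot \rangle$.

\item \emph{Randomization.} Draw i.i.d.\ fair bits $B_1, \dots, B_M \in \{0,1\}$, independently of the data, and set $\tilde\epsilon_{C_m} = \hat\epsilon_{C_m} P^{B_m}$. Given a statistic $S(\cdot)$, put $S = S(\hat\epsilon)$ and $\tilde S = S(\tilde\epsilon)$. We write $\tilde\P$, $\tilde\E$ and $\tilde Q_{1-\alpha}$ for probabilities, expectations and $(1-\alpha)$-quantiles given the data.

\item \emph{Decision.} Reject if $S > \tilde Q_{1-\alpha}(\tilde S)$. The associated p-value, and its Monte Carlo version from $R$ independent randomizations, are
\begin{equation}
    p := \tilde\P(\tilde S \ge S), \qquad p_R := \frac{1 + \sum_{r=1}^R \I(\tilde S^{(r)} \ge S)}{R+1}.
\end{equation}
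\end{enumerate}

If each $\epsilon_{C_m}$ has the same law as $\epsilon_{C_m} P$, a short group invariance argument shows that the test is valid in finite samples (SBC, Theorem 3.1). The main result of SBC, their Theorem 3.2, is that for quadratic statistics the test remains valid as $M \to \infty$ with no invariance at all. This is delicate because the statistic need not be asymptotically normal, and its law need not even converge.

\subsection{Contribution}

\textbf{Contribution 1: a simpler proof.} SBC show that every moment of the randomization law approaches the corresponding moment of the statistic. They expand the $K$th moments over tuples of pairs of clusters, bound the bias by one counting lemma, and bound the variance by a second counting lemma and the Efron--Stein inequality. To pass from moments to the level of the test, they use sub-exponential bounds for quadratic forms \citep{zajkowski}, a diagonal argument for random distribution functions, moment determinacy, P\'olya's theorem, and a quantile lemma of \citet{romanoshaikh}.

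Our proof uses none of these. It starts, as theirs does, from the fact that the randomization acts on the centered statistic as if each $U_m$ were multiplied by a random sign. If $Z_m^{(1)}, \dots, Z_m^{(R)}$ are independent random signs, then
\begin{equation}\label{eq:idea}
    \big(U_m,\ Z_m^{(1)} U_m,\ \dots,\ Z_m^{(R)} U_m\big)
\end{equation}
has the same mean and covariance as $R+1$ \emph{independent copies} of $U_m$. The statistic is affine in each cluster, so one Taylor expansion lets us replace \eqref{eq:idea} by those copies. Once every cluster has been replaced, the observed and randomized statistics are i.i.d., and the rank of the first is uniform by symmetry. We never have to approximate a conditional distribution or its quantiles. The only outside results used are textbook facts about weak convergence and characteristic functions.

\medskip\noindent
\textbf{Contribution 2: fewer assumptions.} The same proof gives more than the original theorem. It needs only fourth moments, it shows that the rejection probability tends to exactly $\alpha$ with no hypothesis on ties, and it covers the Monte Carlo p-value for each fixed $R$. A second use of the replacement step shows that the anticoncentration assumption of SBC can be dropped. That addition is not needed to recover their theorem.

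\subsection{Additional related literature}

The proof draws on two classical ideas. First, replacing independent inputs one at a time is the method of \citet{lindeberg}, extended to multilinear and more general functions by \citet{rotar}, \citet{chatterjee} and \citet{moo}. Lemma \ref{lem:swap} is a simple instance of this method, and we claim no novelty for it. \citet{hoa} apply the method to blocks made of several random transformations of one observation, in their study of data augmentation. Second, the idea of validating a randomization test through the asymptotic independence of its replicates is due to \citet{hoeffding}; see also \citet{chungromano}. \citet{bk} show that consistency of a resampling scheme is equivalent to joint convergence of the statistic and its replicates to independent copies, and they derive the consequences for Monte Carlo tests.

Random signs and multipliers have also been studied for other quadratic statistics, for example by \citet{dm} for degenerate U-statistics. The closest work we know is that of \citet{wangxu}, who justify a sign-flip version of the Chen--Qin two-sample test under arbitrary covariances. They use Lindeberg's method to approximate the statistic by a Gaussian quadratic form, describe all of its possible limits, and show that the randomization law adapts to each. \citet{lwz} use Lindeberg swapping to obtain unconditional and conditional approximations for a bootstrap Anderson--Rubin test. \citet{pwang} compares two draws from a rotation test with a Gaussian reference under fourth-moment conditions. In contrast, our main argument compares the randomized data with copies of the data themselves. A single unconditional comparison then handles the statistic and all its replicates, without a Gaussian intermediary.

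\section{Testing cluster independence without invariance}

Section \ref{sec:assumptions} lists the assumptions, Section \ref{sec:key} states the finite-sample comparison, and Section \ref{sec:main} states the theorem. The proofs are in Appendix \ref{app:main}.

\subsection{Key assumptions and notation}\label{sec:assumptions}

Let $\hat\epsilon_i \in \R^T$ be the residuals of unit $i$. The statistic of SBC is
\begin{equation}
    S(\hat\epsilon) = \sum_{m=1}^M \sum_{i \in C_m} \sum_{j \notin C_m} s_{ij}\, \hat\epsilon_i^\top \hat\epsilon_j,
\end{equation}
with nonrandom weights $s_{ij} = s_{ji}$. They normalize each block $\bs_{mk} := (s_{ij})_{i \in C_m, j \in C_k}$ to have Frobenius norm one; we need only $\|\bs_{mk}\|_{\Fr} \le 1$. For $m \ne k$, define the bilinear form and the random variable
\begin{equation}
    b_{mk}(u,v) := \langle u,\ \bs_{mk}\, v\, (I_T - P) \rangle, \qquad \delta_{mk} := b_{mk}(U_m, U_k).
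\end{equation}
As in SBC, put $\sigma^2 := \var(S - \tilde\E[\tilde S])$ and
\begin{equation}
    \Delta := \frac{S - \tilde\E[\tilde S]}{\sigma}, \qquad
    \tilde\Delta := \frac{\tilde S - \tilde\E[\tilde S]}{\sigma}, \qquad
    \sigma_\delta^2 := \frac{1}{T \binom{M}{2}} \sum_{m<k} \var(\delta_{mk}).
\end{equation}

We work with a triangular array indexed by $M \ge 2$. The dimensions, clusters, covariates, weights, error law and matrix $P$ may all depend on $M$, although the notation hides this. For a real random variable $\zeta$, write $\|\zeta\|_q = (\E|\zeta|^q)^{1/q}$.

\begin{assumption}\label{a:mean}
$\E[\epsilon] = 0$.
\end{assumption}

\begin{assumption}\label{a:fourth}
There is a constant $\kappa$, independent of $M$, such that $\|\langle A, \epsilon_{C_m} \rangle\|_4 \le \kappa \|A\|_{\Fr}$ for every $m$ and every nonrandom $A \in \R^{|C_m| \times T}$.
\end{assumption}

\begin{assumption}\label{a:var}
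$\liminf_{M \to \infty} \sigma_\delta^2 > 0$.
\end{assumption}

SBC impose one more condition, which we record for comparison.

\begin{assumption}\label{a:anti}
Let $F_M$ be the distribution function of $\Delta$. There is $\xi > 0$ such that $\limsup_{M \to \infty} |F_M(y) - F_M(x)| \le \xi |y - x|$ for all $x, y \in \R$.
\end{assumption}

\begin{remark}[Comparison with the original hypotheses]\label{rem:compare}
Assumptions \ref{a:mean}, \ref{a:var} and \ref{a:anti} are Assumptions 3.1, 3.3 and 3.4 of SBC. Their Assumption 3.2 is sub-Gaussianity: for some $K$, $\E\exp(\langle A, \epsilon \rangle^2 / K^2) \le 2$ whenever $\|A\|_{\Fr} = 1$. Since $e^y \ge 1 + y^2/2$ for $y \ge 0$, this implies Assumption \ref{a:fourth} with $\kappa = 2^{1/4} K$. We have made explicit two conventions that their proof also uses: the tail constant does not depend on $M$, and the weights are symmetric. General weights should be symmetrized before computing $\sigma_\delta$; this preserves both $S(\cdot)$ and the bound $\|\bs_{mk}\|_{\Fr} \le 1$.
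\end{remark}

\subsection{Key technical ingredient: randomizations act like new datasets}\label{sec:key}

Let $\Delta^{(0)} := \Delta$, and let $\Delta^{(1)}, \dots, \Delta^{(R)}$ be the values of $\tilde\Delta$ from $R$ independent randomizations of the same dataset. The next result says that their joint characteristic function is close to that of $R+1$ independent copies of $\Delta$.

\begin{proposition}\label{prop:key}
Suppose that $\mathcal{H}_0$ and Assumptions \ref{a:mean}--\ref{a:fourth} hold, and that $\sigma_\delta > 0$. Then for all $R \ge 1$ and $\theta_0, \dots, \theta_R \in \R$,
\begin{equation}
    \left| \E \exp\Big( \ii \sum_{r=0}^R \theta_r \Delta^{(r)} \Big) - \prod_{r=0}^R \E\, e^{\ii \theta_r \Delta} \right|
    \le \frac{1}{\sqrt M} \left( \frac{4 \kappa^2}{\sigma_\delta} \sum_{r=0}^R |\theta_r| \right)^3 .
\end{equation}
\end{proposition}

\subsection{Asymptotic Type I error control}\label{sec:main}

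\begin{theorem}\label{thm:main}
Suppose that $\mathcal{H}_0$ and Assumptions \ref{a:mean}--\ref{a:var} hold along the triangular array. As $M \to \infty$:
\begin{enumerate}
\item[(a)] for each fixed $R$, $p_R$ converges in law to the uniform distribution on $\{\frac{1}{R+1}, \frac{2}{R+1}, \dots, 1\}$;
\item[(b)] $p$ converges in law to the uniform distribution on $[0,1]$, and for every $\alpha \in (0,1)$,
\begin{equation}\label{eq:level}
    \lim_{M \to \infty} \P\big(S > \tilde Q_{1-\alpha}(\tilde S)\big) = \alpha.
\end{equation}
\end{enumerate}
\end{theorem}

Theorem 3.2 of SBC assumes in addition sub-Gaussianity and Assumption \ref{a:anti}. It concludes that the upper limit of the probability in \eqref{eq:level} is at most $\alpha$, with equality if $\P(S = \tilde Q_{1-\alpha}(\tilde S)) \to 0$. By Remark \ref{rem:compare}, both conclusions are contained in Theorem \ref{thm:main}. Appendix \ref{app:main} is by itself a complete proof under their hypotheses. Appendix \ref{app:atoms} serves only to remove Assumption \ref{a:anti}.

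\begin{remark}[Anticoncentration can fail]
Take $T = 2$, one unit per cluster, no covariates and $s_{ij} = 1$, and let $P$ swap the two times. Let the rows of $\epsilon$ be i.i.d.\ from a fixed bounded, centered law under which $d_m := \epsilon_{m,1} - \epsilon_{m,2}$ has variance one. Then $\delta_{mk} = d_m d_k$, and
\[
    \Delta = \frac{(\sum_m d_m)^2 - \sum_m d_m^2}{\sqrt{2M(M-1)}} \quad \text{converges in law to} \quad \frac{\chi_1^2 - 1}{\sqrt 2}.
\]
The limiting distribution function is not Lipschitz, so Assumption \ref{a:anti} fails. Theorem \ref{thm:main} still applies.
\end{remark}

\section{Discussion}

The robustness of the mosaic test comes down to two facts. Random signs make the replicates of a cluster uncorrelated, and the statistic is asymptotically insensitive to everything about a cluster except its mean and covariance. The argument has several limits.

\begin{itemize}
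\item \emph{Rates.} Proposition \ref{prop:key} is quantitative, but we pass to the rejection probability by compactness and give no rate in \eqref{eq:level}.
\item \emph{Higher moments.} We bypass the moment bounds in Proposition 3.1 of SBC and do not reprove them. Under our assumptions the higher moments of $\Delta$ may be infinite.
\item \emph{Other statistics.} The replacement step uses that the statistic is affine in each cluster. It does not cover the arbitrary statistics allowed by the finite-sample theory of SBC. We also do not revisit their confidence intervals, whose robustness rests on the ordinary central limit theorem.
\end{itemize}

\appendix

\section{Main proof details}\label{app:main}

\subsection{Proof of Proposition \ref{prop:key}}

We first prove the form of Lindeberg's replacement argument that we need.

\begin{lemma}[Replacement]\label{lem:swap}
Let $V_1, \dots, V_M, W_1, \dots, W_M$ be independent centered random vectors with finite fourth moments and $\cov(V_m) = \cov(W_m)$ for each $m$. Let $H(x_1, \dots, x_M) = \sum_{m<k} h_{mk}(x_m, x_k)$, where the $h_{mk}$ are real bilinear forms. Suppose that $\|h_{mk}(x,y)\|_4 \le \tau$ for all $m<k$, $x \in \{V_m, W_m\}$ and $y \in \{V_k, W_k\}$. Then
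\[
    \big| \E\, e^{\ii H(V)} - \E\, e^{\ii H(W)} \big| \le M^{5/2} \tau^3 .
\]
\end{lemma}

\begin{proof}
Replace $V_m$ by $W_m$ for $m = 1, \dots, M$ in turn. At stage $m$, the other arguments are $\zeta_k := W_k$ for $k < m$ and $\zeta_k := V_k$ for $k > m$. As a function of its $m$th argument $x$, $H$ equals $c + L(x)$, where $c$ depends only on $\zeta = (\zeta_k)_{k \ne m}$ and
\[
    L(x) := \sum_{k \ne m} h_{mk}(x, \zeta_k).
\]
Here $h_{mk}(x,y)$ means $h_{km}(y,x)$ if $k<m$. Given $\zeta$, the map $L$ is a fixed linear form, so $L(V_m)$ and $L(W_m)$ have the same conditional first and second moments. Since $|e^{\ii y} - 1 - \ii y + y^2/2| \le |y|^3/6$ for real $y$,
\begin{equation}\label{eq:oneswap}
    \big| \E\, e^{\ii (c + L(V_m))} - \E\, e^{\ii (c + L(W_m))} \big| \le \tfrac16 \big( \E|L(V_m)|^3 + \E|L(W_m)|^3 \big).
\end{equation}
Now let $x$ be $V_m$ or $W_m$. Given $x$, the summands $D_k := h_{mk}(x, \zeta_k)$ are independent and centered. Expanding the fourth power and applying Cauchy--Schwarz,
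\[
    \E[L(x)^4] = \sum_k \E[D_k^4] + 3 \sum_{k \ne l} \E[D_k^2 D_l^2] \le 3 M^2 \tau^4 .
\]
Hence $\E|L(x)|^3 \le (3M^2\tau^4)^{3/4} \le 3 M^{3/2} \tau^3$, and \eqref{eq:oneswap} is at most $M^{3/2}\tau^3$. Summing over the $M$ stages proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
There are three steps. The first rederives identities from Appendix B.1 of SBC, the second bounds one fourth moment, and the third applies the lemma. By \eqref{eq:proj}, the $U_m$ are independent and centered, and for nonrandom $A$,
\begin{equation}\label{eq:Ufourth}
    \|\langle A, U_m \rangle\|_4 = \|\langle \Pi_m(A), \epsilon_{C_m} \rangle\|_4 \le \kappa \|A\|_{\Fr}.
\end{equation}

\medskip\noindent
\underline{Step 1: reduction to signs.} Put $Z_m := (-1)^{B_m}$. Since $P^2 = I_T$,
\[
    2 P^{B_m} P^{B_k} = (I_T + P) + Z_m Z_k (I_T - P).
\]
By the symmetry of $P$ and of the weights, it follows that
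\[
    \tilde S = \sum_{m<k} \langle U_m,\ \bs_{mk} U_k (I_T + P) \rangle + \sum_{m<k} Z_m Z_k \delta_{mk}.
\]
The first sum is $\tilde\E[\tilde S]$, and setting every $Z_m = 1$ gives $S$. Therefore
\begin{equation}\label{eq:signs}
    \Delta = \frac1\sigma \sum_{m<k} b_{mk}(U_m, U_k), \qquad
    \tilde\Delta = \frac1\sigma \sum_{m<k} b_{mk}(Z_m U_m, Z_k U_k).
\end{equation}
The $\delta_{mk}$, $m<k$, are centered. They are also uncorrelated, because a product of two different ones is linear in some $U_l$. Thus
\begin{equation}\label{eq:sigma}
    \sigma^2 = \sum_{m<k} \E[\delta_{mk}^2] = T \binom M2 \sigma_\delta^2 \ge \frac{T M^2 \sigma_\delta^2}{4}.
\end{equation}

\medskip\noindent
\underline{Step 2: a fourth moment.} Condition on $U_k$, and use \eqref{eq:Ufourth} and $\|I_T - P\|_{\mathrm{op}} \le 2$. This gives $\E[\delta_{mk}^4] \le 16 \kappa^4\, \E\|\bs_{mk} U_k\|_{\Fr}^4$. By the triangle inequality in $L^2$ and \eqref{eq:Ufourth} again,
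\[
    \big( \E\|\bs_{mk} U_k\|_{\Fr}^4 \big)^{1/2}
    \le \sum_{i \in C_m} \sum_{t=1}^T \big\| (\bs_{mk} U_k)_{i,t} \big\|_4^2
    \le \kappa^2 T \sum_{i \in C_m} \sum_{j \in C_k} s_{ij}^2 \le \kappa^2 T.
\]
So $\|\delta_{mk}\|_4 \le 2 \kappa^2 \sqrt T$, and \eqref{eq:sigma} yields
\begin{equation}\label{eq:gamma}
    \frac{\|\delta_{mk}\|_4}{\sigma} \le \gamma := \frac{4 \kappa^2}{M \sigma_\delta}.
\end{equation}

\medskip\noindent
\underline{Step 3: from signs to independent copies.} Let $Z_m^{(r)}$ be the sign of cluster $m$ in the $r$th randomization, and set $Z_m^{(0)} := 1$. Let $U_m^{(0)}, \dots, U_m^{(R)}$ be copies of $U_m$, independent of each other and of everything else. Viewing matrices as vectors, define
\[
    V_m := \big( Z_m^{(r)} U_m \big)_{r=0}^R, \qquad W_m := \big( U_m^{(r)} \big)_{r=0}^R .
\]
Both are centered. Both have covariance $I_{R+1} \otimes \cov(U_m)$, since $\E[Z_m^{(r)} Z_m^{(r')}] = \I(r = r')$ for $0 \le r, r' \le R$. Apply Lemma \ref{lem:swap} with
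\[
    h_{mk}(x,y) := \frac1\sigma \sum_{r=0}^R \theta_r\, b_{mk}\big(x^{(r)}, y^{(r)}\big).
\]
By \eqref{eq:signs}, $H(V) = \sum_r \theta_r \Delta^{(r)}$, while $H(W)$ is the same linear combination of independent copies of $\Delta$. For $x \in \{V_m, W_m\}$ and $y \in \{V_k, W_k\}$, each $|b_{mk}(x^{(r)}, y^{(r)})|$ has the law of $|\delta_{mk}|$. By \eqref{eq:gamma} we may therefore take $\tau = \gamma \sum_r |\theta_r|$, and $M^{5/2} \tau^3$ is the stated bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
\underline{Step 1: passing to a subsequence.} For large $M$ we have $\sigma > 0$ and $\E[\Delta^2] = 1$, so the laws of $\Delta$ are tight. Every subsequence thus has a further subsequence along which $\Delta$ converges in law to some $\nu$, and it suffices to prove the theorem along the latter. The law $\nu$ has no atoms. Under Assumption \ref{a:anti} this is immediate, since the portmanteau theorem gives $\nu((x - \eta, x + \eta)) \le 2 \xi \eta$ for all $x$ and all $\eta > 0$. Without that assumption, it is Lemma \ref{lem:atoms}.

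\medskip\noindent
\underline{Step 2: the rank is uniform.} Fix $R$. By Proposition \ref{prop:key}, Assumption \ref{a:var} and L\'evy's continuity theorem, $(\Delta^{(0)}, \dots, \Delta^{(R)})$ converges in law to a vector of i.i.d.\ draws from $\nu$. The quantity
\[
    (R+1)\, p_R = \#\{0 \le r \le R : \Delta^{(r)} \ge \Delta^{(0)}\}
\]
is the rank of the first coordinate, which is a continuous function of the vector wherever there are no ties. The limiting vector almost surely has no ties, and by symmetry the rank of its first coordinate is uniform on $\{1, \dots, R+1\}$. The continuous mapping theorem gives (a).

\medskip\noindent
\underline{Step 3: the p-value is uniform.} Given the data, the randomized statistics fall strictly below $S$ independently, each with probability $1 - p$. Hence (a) implies that for every $R \ge 1$,
\[
    \E\big[(1-p)^R\big] = \P\Big(p_R = \frac{1}{R+1}\Big) \longrightarrow \frac{1}{R+1} = \int_0^1 (1-u)^R \, du .
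\]
Polynomials are dense in $C[0,1]$, so $p$ converges in law to the uniform distribution. Finally, any $(1-\alpha)$-quantile $q$ of $\tilde S$ satisfies $\tilde\P(\tilde S < q) \le 1 - \alpha \le \tilde\P(\tilde S \le q)$. Therefore
\[
    \{p < \alpha\} \subseteq \{S > \tilde Q_{1-\alpha}(\tilde S)\} \subseteq \{p \le \alpha\}.
\]
The probabilities of both outer events tend to $\alpha$, which proves \eqref{eq:level}.
\end{proof}

\section{Removing the anticoncentration assumption}\label{app:atoms}

\begin{lemma}\label{lem:atoms}
Under $\mathcal{H}_0$ and Assumptions \ref{a:mean}--\ref{a:var}, every subsequential limit law $\nu$ of $\Delta$ has no atoms.
\end{lemma}

\begin{proof}
Let $G_1, \dots, G_M$ be centered Gaussian matrices with $\cov(G_m) = \cov(U_m)$, independent of each other and of the data. Put $\Gamma := \sigma^{-1} \sum_{m<k} b_{mk}(G_m, G_k)$. For any fixed linear form $\ell$,
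\[
    \E[\ell(G_m)^4] = 3 \big(\E[\ell(U_m)^2]\big)^2 \le 3\, \E[\ell(U_m)^4].
\]
Applying this conditionally, one argument at a time, gives $\|b_{mk}(x,y)\|_4 \le \sqrt3\, \|\delta_{mk}\|_4$ for $x \in \{U_m, G_m\}$ and $y \in \{U_k, G_k\}$. By \eqref{eq:gamma}, Lemma \ref{lem:swap} applies with $h_{mk} = \theta\, b_{mk} / \sigma$ and $\tau = \sqrt3\, \gamma |\theta|$. It shows that $\E e^{\ii \theta \Delta} - \E e^{\ii \theta \Gamma} \to 0$ for each $\theta \in \R$.

The computation \eqref{eq:sigma} depends only on covariances, so $\var(\Gamma) = 1$. Diagonalizing the Gaussian quadratic form, $\Gamma$ has the law of $\sum_j \lambda_j g_j^2$, where the $g_j$ are i.i.d.\ standard normal and $2 \sum_j \lambda_j^2 = 1$. Thus
\[
    \big| \E e^{\ii \theta \Gamma} \big| = \prod_j \big(1 + 4 \lambda_j^2 \theta^2\big)^{-1/4} \le \big(1 + 2 \theta^2\big)^{-1/4}.
\]
The characteristic function $\hat\nu$ of $\nu$ inherits this bound, so it vanishes at infinity. By the inversion formula for atoms, for every $x \in \R$,
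\[
    \nu(\{x\}) = \lim_{a \to \infty} \frac{1}{2a} \int_{-a}^a e^{-\ii \theta x}\, \hat\nu(\theta) \, d\theta = 0. \qedhere
\]
\end{proof}

\end{document}
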